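\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sh}{\mathsf{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\fol}{\textsf{follow}}
\newcommand{\dev}{\textsf{deviate}}

\title{Competing with Stateful Policies:\\ Switch Invariance and the Minimax Rate $T/\log T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization with bandit feedback when the reference policies are finite-state machines driven by their own rewards. \citet{fkt} placed the minimax regret between $T/\log^{3/2}T$ and $T\log\log T/\log^{1/4}T$, and left the gap open. We close it. For every fixed number $k\ge2$ of policies and $S\ge3$ of states, the minimax regret against an oblivious adversary is $\Theta(T/\log T)$. The argument has three parts: 1) A pair of reward streams yields a lower bound if one stream is better than the other, yet the law of the observations does not depend on when the player switches. 2) Such a pair exists with an advantage of $\Omega(1/\log T)$ per round, if the destination of a switch may be correlated with the rewards. 3) Any strategy with average regret $\varepsilon$ can be improved by a constant factor, at the price of multiplying the horizon by $e^{O(1/\varepsilon)}$. The lower bound already holds in the three-route commute example of \citet{fkt}.
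\end{abstract}

\section{Introduction}

In an adversarial bandit problem, a player repeatedly picks an action, sees the reward of that action only, and is compared with the best policy in a reference set. If the recommendation of each policy is always available, regret of order $\sqrt T$ is achievable in $T$ rounds \citep{exp3}. Many natural policies, however, choose their next action according to the rewards they have collected. A player who disobeys such a policy for one round misses the reward that the policy would have seen, and no longer knows what it recommends.

\citet{fkt} formalized this difficulty as the \emph{stateful policies} model, in which the reference set consists of $k$ machines with $S$ states each. They gave an algorithm with regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$. They also proved a lower bound of $\Omega(T/\log^{3/2}T)$ for $k=S=3$. Sublinear regret is therefore possible, but only barely. The horizon needed for average regret $\varepsilon$ could lie anywhere between $\exp(\Omega(\varepsilon^{-2/3}))$ and $\exp(\widetilde O(\varepsilon^{-4}))$. We know of no published improvement of either bound, which leaves the following question:

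\begin{center}
\emph{What is the minimax regret against a fixed number of finite-state policies under bandit feedback?}
\end{center}

We show that the answer is $\Theta(T/\log T)$ for all fixed $k\ge2$ and $S\ge3$. Equivalently, average regret $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ rounds. Neither of the earlier bounds is tight.

Most of the work is in the lower bound, which rests on a property that we call \emph{switch invariance}. The adversary prepares two random reward streams, and the player moves between them without knowing which one it is on. The streams are switch-invariant if the whole sequence of observations has the same law whatever the switching times are. All players then earn the same expected reward, so any advantage of the better stream is regret.

If a switch follows fixed odds, as it does in the earlier lower bound, invariance limits this advantage to $T^{-1/2}$ per round. A third state removes the obstacle. By letting that state merge into one of the two streams, an oblivious adversary can vary the odds over time and correlate them with the rewards. We use this freedom to construct exactly invariant streams with advantage $\Omega(1/\log T)$.

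Finally, we give a matching algorithm. It guesses the state of a policy and compares the rewards after the guess with those before it, giving weight $1/u$ to lag $u$. A persistent advantage accumulates logarithmically in this comparison, while the fluctuations of the rewards form a Hilbert transform and stay bounded on average.

\section{Preliminaries}

\subsection{Stateful Policies}

There is a finite action set $\mathcal A$ and a known horizon $T\ge2$. Before play begins, the adversary fixes reward functions $r_1,\dots,r_T:\mathcal A\to[0,1]$. In round $t$ the player picks an action $I_t$, possibly at random, and observes only $r_t(I_t)$.

A \textbf{stateful policy} with $S$ states consists of an initial state, an action map $[S]\to\mathcal A$, and a transition map $[S]\times[0,1]\to[S]$. In each round it plays the action of its current state, and it computes its next state from the current state and the reward received. We write $I_t^\pi$ for the action of policy $\pi$ in round $t$ when $\pi$ is run from round $1$.

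\subsection{Minimax Regret}

The player knows the reference set $\Pi$. The minimax regret is
\[
\Reg_T(\Pi)=\inf_{\text{player}}\ \sup_{r_1,\dots,r_T}\Big\{\max_{\pi\in\Pi}\sum_{t=1}^T r_t(I^\pi_t)-\E\sum_{t=1}^T r_t(I_t)\Big\}.
\]
Let $\Reg_T(k,S)$ be the supremum of $\Reg_T(\Pi)$ over all action sets and all sets of at most $k$ policies with at most $S$ states each. Logarithms are natural unless a base is shown.

\subsection{The Commute Example}

In the running example of \citet{fkt}, both the actions and the states are $\{1,2,3\}$, and state $j$ plays action $j$. After a reward $r$, the next state is
\[
g(r)=\begin{cases}1&\text{if }|r-\frac12|\le\frac16,\\ 2&\text{if }|r-\frac12|>\frac13,\\ 3&\text{otherwise.}\end{cases}
\]
Let $\pi_j$ be the policy that starts in state $j$. Our lower bound needs only $\pi_1$ and $\pi_2$.

\section{Switch Invariance}

We first isolate the property of a reward process that makes the commute example hard.

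\subsection{Two-Track Environments}

A \textbf{two-track environment} is a random sequence $(Y_t(1),Y_t(2),e_t)_{t\le T}$ with an arbitrary joint law. Here $Y_t(a)\in\{-1,1\}$ is the sign shown by track $a$, and $e_t\in\{1,2\}$ is called the \emph{spare track}.

A \emph{pattern} is a word $\alpha\in\{\fol,\dev\}^T$. It defines a walk that starts on a uniform track $a_0$, independent of the environment, and moves as follows.
\begin{itemize}
\item If $\alpha_t=\fol$, then $a_t=a_{t-1}$.
\item If $\alpha_t=\dev$, then a fresh fair coin decides between $a_t=3-a_{t-1}$ and $a_t=e_t$.
\end{itemize}
The walk observes $y_t=Y_t(a_t)$. Let $P_\alpha$ be the law of $(y_1,\dots,y_T)$.

\begin{definition}[Switch invariance]
The environment is \emph{switch-invariant} if $P_\alpha$ equals the same law $P$ for every pattern $\alpha$. It has \emph{gap} $\gamma$ if, in addition, $\E Y_t(1)\ge\E_P\,y_t+\gamma$ for all $t$.
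\end{definition}

\subsection{A General Lower Bound in Terms of the Gap}

The definition mentions only fixed patterns, but it controls adaptive players as well.

\begin{theorem}\label{thm:reduction}
If there is a switch-invariant environment of length $T$ with gap $\gamma$, then in the commute example
\[
\Reg_T(\{\pi_1,\pi_2\})\ge\tfrac7{24}\gamma T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. In each round, two actions carry the two tracks and the third carries a copy of the spare track. The actions are relabeled at random every round, and the magnitude of a reward tells the player where its current track continues. Any other choice amounts to a $\dev$ step.

\subsection{Can Fixed Switching Odds Give a Large Gap?}

The simplest choice is to pick the spare track by a fair coin. This cannot work.

\begin{proposition}\label{prop:fixed}
Suppose that the $e_t$ are independent fair coins, independent of the signs. Then a switch-invariant environment has gap at most $T^{-1/2}$.
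\end{proposition}

\begin{proof}
Write $Y_t(1)=\mu_t+d_t$ and $Y_t(2)=\mu_t-d_t$, so that $|d_t|\le1$. The walk is independent of the signs, each $a_t$ is uniform, and a deviation changes the track with probability $3/4$. Fix $s<t$. With no deviation, $\E y_sy_t=\E\mu_s\mu_t+\E d_sd_t$. With a single deviation in round $t$, it equals $\E\mu_s\mu_t-\frac12\E d_sd_t$. Invariance therefore forces $\E d_sd_t=0$. A gap $\gamma>0$ means $\E d_t\ge\gamma$, and so $(\gamma T)^2\le\E(\sum_td_t)^2\le T$.
\end{proof}

In words, a persistent difference between the tracks makes the observations more correlated when the player does not switch. To cancel this effect, the spare track has to depend on the rewards.

\section{Main Lower Bound}

\subsection{An Invariant Environment}

\begin{theorem}\label{thm:environment}
There is an absolute constant $c>0$ such that, for every $T\ge2$, some switch-invariant environment of length $T$ has gap $c/\log T$.
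\end{theorem}

We outline the construction here and give the proof in Appendix~\ref{app:environment}. The rounds are the leaves of a binary tree of depth $n\approx\log_2T$. As in \citet{ddkp}, each node has a level $m\in\R$, equal to the level of its parent plus noise of size $n^{-1/2}$. Each node also has a hidden pair of functions
\[
f_1(\zeta)=q+u_1\sin\zeta+u_2(1-\cos\zeta),\qquad f_2=1-f_1 .
\]
Their values at $0$ set the odds of the spare track. Their logarithmic derivatives at $0$ set the offsets of the two tracks, in units of $\kappa=\Theta(1/n)$. Two steps determine how these functions pass from a parent to its children.

\paragraph{An exact solution with complex parameters.}
The behavior of a walk across a subtree is described by a $2\times2$ matrix, indexed by the entering and leaving tracks. We expand it in a Fourier series in $m$. Suppose that the left child keeps $(f_1,f_2)$, and that the right child receives these functions translated by $\ii\kappa\nu$, where $\nu$ is the frequency of the left child. Then the matrix product telescopes, and the pattern drops out of the law of the observations. This is not yet an environment, because the translation is imaginary and depends on a frequency.

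\paragraph{Making the solution a probability distribution.}
We replace the imaginary translation by a real one of size $\pm\Theta(n^{-1/2})$, whose sign is correlated with the noise. This leaves an error of order $1/n$ at each node. Since there are about $T$ nodes, we must remove the error rather than bound it. Only ten moments of $(q,u_1,u_2)$ affect the matrices, and we correct all ten exactly by letting the parameters jump with probability $O(1/n)$. Real translations merely rotate $(u_1,u_2)$, so the parameters stay in a small region along every path of the tree.

\subsection{Regret against Stateful Policies}

Theorems~\ref{thm:reduction} and~\ref{thm:environment} together give the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $T\ge2$, the commute example satisfies
\[
\Reg_T(\{\pi_1,\pi_2,\pi_3\})\ \ge\ \Reg_T(\{\pi_1,\pi_2\})\ \ge\ \frac{cT}{\log T}.
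\]
In particular, $\Reg_T(k,S)\ge cT/\log T$ for all $k\ge2$ and $S\ge3$.
\end{theorem}

\section{Upper Bound}

The next result shows that no oblivious adversary can force a higher rate.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $k\ge2$, $S\ge1$ and $T\ge2$,
\[
\Reg_T(k,S)\le\frac{CS^2T}{\log T}+4T^{3/4}\sqrt{k\log k}.
\]
Consequently, for each fixed $S\ge3$ we have $\Reg_T(k,S)=\Theta(T/\log T)$, uniformly over $2\le k\le T^{1/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Given a routine with average regret $\varepsilon$ against one policy, we run it repeatedly and insert \emph{trials}. A trial guesses the state of the policy and follows the policy from that state. It is abandoned if it falls too far behind the rewards that preceded it. The trial lengths are random, and are chosen so that lag $u$ has weight proportional to $1/u$ in the expected reward. Over $U$ lags, a correct guess typically gains about $\varepsilon\log U$ in this weighted sum, unless the routine was already beating its guarantee. A wrong guess loses only a small fraction of that amount, plus $O(1)$. Taking $\log U=O(S/\varepsilon)$ reduces $\varepsilon$ by a factor $1-\Omega(1/S)$, and we iterate.

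\section{Conclusion}

The minimax bandit regret against a fixed number $k\ge2$ of policies with a fixed number $S\ge3$ of states is $\Theta(T/\log T)$. In the hard instance, the player's observations have the same law whatever it does. We end with the questions that our results leave open.

\paragraph{What Happens with Two States?}
Policies with one state are constant actions, so the regret is of order $\sqrt T$. Our construction uses two states for the tracks and a third to vary the odds. It says nothing about $S=2$, where we have only the upper bound.

\paragraph{Dependence on the Number of States.}
We show that the coefficient of $T/\log T$ lies between $\Omega(1)$ and $O(S^2)$, and we have not tried to optimize it. The constant in the lower bound comes from a compactness argument and is not explicit.

\appendix

\section{Related Works}

\paragraph{Stateful Policies.}
\citet{fkt} derive both of their bounds from the \emph{hidden bandit}, a two-armed game in which the player may stay or switch but cannot see its arm. A switch in that game follows fixed odds. One of the arms may be adaptive, so a lower bound for the game need not transfer to stateful policies, as they point out. They obtain the rate $\Theta(T/\log T)$ in a restricted version, where the arms differ by a constant and the player forgets everything at each switch. Our results make neither restriction. Hiding the arms behind randomly relabeled actions, with the next action written into the reward, follows their lower bound. The spare track with correlated odds is the new ingredient in our reduction.

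\paragraph{Lower Bound Techniques.}
Multi-scale noise on a binary tree was introduced to bandit lower bounds by \citet{ddkp}. Hidden states that differ in value, but whose mixture has exactly a prescribed law, are used in offline reinforcement learning by \citet{fksx} and \citet{jrsw}. The latter paper obtains exactness by reserving a probability of order one over the depth in each layer and solving linear equations for how to spend it. Our rare jumps use the same device, with tree levels in place of layers.

\paragraph{Random Scales and Weights near a Switch.}
Choosing a time scale at random is the basis of the algorithm of \citet{fkt}, and of selective prediction \citep{drucker,qv}. For bandits with switching costs, \citet{gan} gains a logarithmic factor by giving more weight to observations close to a switch. Our trial score has this feature too.

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

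\paragraph{Construction.}
Draw the environment. Each round has three \emph{slots}, and a bijection $L_t$ maps slots to actions. The bijections are independent of each other and of the environment. We take $L_2,\dots,L_{T+1}$ uniform, and $L_1$ uniform subject to $L_1(3)=3$.

Slots $1$ and $2$ always carry tracks $1$ and $2$. Slot $3$ carries track $e_t$ in rounds $t\ge2$, and track $L_1^{-1}(1)$ in round $1$. If slot $s$ carries track $a$ in round $t$, set
\[
r_t(L_t(s))=\tfrac12+\mathrm{mag}(L_{t+1}(a))\,Y_t(a),\qquad \mathrm{mag}(1)=\tfrac18,\quad \mathrm{mag}(2)=\tfrac12,\quad \mathrm{mag}(3)=\tfrac14 .
\]
These rewards lie in $[0,1]$ and are fixed before play. Note that $g(\frac12\pm\mathrm{mag}(j))=j$, and that the average of the three magnitudes is $7/24$.

\paragraph{The reference policy.}
The policy that starts in state $L_1(1)\in\{1,2\}$ plays slot $1$ in every round. Its expected reward in round $t$ is $\frac12+\frac7{24}\E Y_t(1)$.

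\paragraph{The player.}
It suffices to consider a deterministic player. Let $a_t$ be the track carried by the slot that it plays. Its observation in round $t$ is equivalent to the sign $y_t=Y_t(a_t)$ together with the pointer $p_t=L_{t+1}(a_t)$.

Fix values $y\in\{-1,1\}^T$ and $p\in\{1,2,3\}^T$. They determine all actions $I_t$. They also determine a pattern $\alpha$, in which $\alpha_1=\fol$ and, for $t\ge2$, $\alpha_t=\fol$ exactly when $I_t=p_{t-1}$.

Condition on the environment and reveal $L_1,L_2,\dots$ in order. Whatever $I_1$ is, the track $a_1$ is uniform. Given $L_1,\dots,L_t$, the event $L_{t+1}(a_t)=p_t$ has probability $1/3$. On this event, action $p_t$ is slot $a_t$ in round $t+1$, and any other fixed action is equally likely to be slot $3-a_t$ or slot $3$. These are the moves of the walk with pattern $\alpha$. Averaging over the environment gives
\[
\Pr(\text{the player observes }y,p)=3^{-T}P_\alpha(y)=3^{-T}P(y).
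\]
Thus the signs have law $P$, and the pointers are uniform and independent of them. The player's expected reward in round $t$ is $\frac12+\frac7{24}\E_Py_t$. Its regret, averaged over the random rewards, is at least $\frac7{24}\gamma T$. Some fixed reward sequence forces at least this much. \qed

\section{Proof of Theorem~\ref{thm:environment}}\label{app:environment}

\subsection{Construction Sketch}

Appendix~\ref{sec:algebra} introduces a family of matrices that is closed under certain products and certain averages. Appendix~\ref{sec:weights} shows that these averages can be taken over real parameters, with weights close to positive constants. Appendix~\ref{sec:tree} turns the weights into probability densities and defines the environment. Appendix~\ref{sec:finish} proves invariance and computes the gap.

\subsection{A Closed Family of Matrices}\label{sec:algebra}

Let $\cT$ be the complex span of the functions $1,\sin,\cos$. A \emph{parameter} is a triple $\theta=(q,u_1,u_2)\in\C^3$ with $q\notin\{0,1\}$. We write $u=(u_1,u_2)$ and
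\[
u(\zeta)=u_1\sin\zeta+u_2(1-\cos\zeta),\qquad f_1(\zeta)=q+u(\zeta),\qquad f_2(\zeta)=1-f_1(\zeta).
\]
For $x\in\C$, let $\sh_x$ be the translation $(\sh_xF)(\zeta)=F(x+\zeta)$ on $\cT$. Let $\sh_x\theta$ be the parameter whose functions are $\sh_xf_1$ and $\sh_xf_2$. We use it only when $f_1(x)\notin\{0,1\}$. Let $\ev_z$ be the functional $F\mapsto F(z)$.

For $A\in\C$, a linear functional $\lambda$ on $\cT$, and $z\in\C$, define the $2\times2$ matrix
\begin{equation}\label{eq:M}
M_\theta(A,\lambda;z)_{ab}=\big(A\delta_{ab}+\lambda(f_a)\big)\frac{f_b(z)}{f_a(0)} .
\end{equation}
It is linear in $(A,\lambda)$. We call $A+\lambda(1)$ the \emph{mass} of $(A,\lambda)$. Since $f_1+f_2=1$,
\begin{equation}\label{eq:mass}
\sum_{a,b}f_a(0)\,M_\theta(A,\lambda;z)_{ab}=A+\lambda(1).
\end{equation}

\begin{lemma}[Products]\label{lem:product}
We have
\[
M_\theta(A,\lambda;x)\,M_{\sh_x\theta}(A',\lambda';z)=M_\theta\big(AA',\ (A'+\lambda'(1))\lambda+A\,\lambda'\circ\sh_x;\ x+z\big).
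\]
The mass on the right is the product of the masses on the left.
\end{lemma}

\begin{proof}
The factors $f_c(x)$ cancel, so entry $(a,b)$ of the product is
\[
\frac{f_b(x+z)}{f_a(0)}\sum_{c}\big(A\delta_{ac}+\lambda(f_a)\big)\big(A'\delta_{cb}+\lambda'(\sh_xf_c)\big).
\]
As $\sum_c\sh_xf_c=1$, the sum equals $AA'\delta_{ab}+A\lambda'(\sh_xf_a)+(A'+\lambda'(1))\lambda(f_a)$. The claim about masses follows from $\sh_x1=1$.
\end{proof}

The matrix \eqref{eq:M} depends on $\theta$ through ten numbers. Define $\Phi,\Psi\in\C^{10}$ by
\begin{align*}
\Phi(\theta;z)&=\Big(1,\ \ f_1(z),\ \ \frac uq,\ \ \frac u{1-q},\ \ \frac{f_1(z)}q\,u,\ \ \frac{u(z)/z}{q(1-q)}\,u\Big),\\
\Psi(\theta;z)&=\Big(0,\ \ 0,\ \ (0,0),\ \ (0,0),\ \ \Big(\frac{zf_1(z)f_2(z)}q,0\Big),\ \ \Big(\frac{f_1(z)f_2(z)}{q(1-q)},0\Big)\Big).
\end{align*}
The last four blocks have two coordinates each. The function $u(z)/z$ is entire and equals $u_1$ at $z=0$.

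\begin{lemma}[Averages]\label{lem:average}
Suppose that parameters $\theta,\theta_j$ and complex numbers $W_j,\beta,z$ satisfy
\[
\sum_jW_j\Phi(\theta_j;z)=\Phi(\theta;z)+\beta\Psi(\theta;z).
\]
Then for every $(A,\lambda)$, with $B=\beta z\lambda(\sin)$,
\[
\sum_jW_jM_{\theta_j}(A,\lambda;z)=M_\theta(A+B,\ \lambda-B\,\ev_z;\ z).
\]
In particular, the mass is unchanged.
\end{lemma}

\begin{proof}
Put $s_1=1/q$ and $s_2=-1/(1-q)$, so that $f_a(\zeta)/f_a(0)=1+s_au(\zeta)$. Let $X_{ab}(\theta)=s_af_b(z)u\in\C^2$. Then
\begin{equation}\label{eq:expand}
M_\theta(A,\lambda;z)_{ab}=A\delta_{ab}\big(1+s_au(z)\big)+\lambda(1)f_b(z)+\big(\lambda(\sin),\lambda(1-\cos)\big)\cdot X_{ab}(\theta).
\end{equation}
The first two terms are linear in the first six coordinates of $\Phi$. There $\Psi$ vanishes, so the average reproduces these terms exactly.

For the third term, note that a $2\times2$ array is determined linearly by its row sums, its $(1,1)$ entry and its trace. For $X$ these are
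\[
\frac uq,\qquad -\frac u{1-q},\qquad \frac{f_1(z)}q\,u,\qquad \frac{u(z)}{q(1-q)}\,u .
\]
They are the last four blocks of $\Phi$, multiplied by $1,-1,1,z$. For the matrix
\[
Z_{ab}=\frac{f_a(z)}{f_a(0)}\big(\delta_{ab}-f_b(z)\big)=M_\theta(1,-\ev_z;z)_{ab},
\]
the same four quantities are $0$, $0$, $f_1(z)f_2(z)/q$ and $f_1(z)f_2(z)/(q(1-q))$. Comparing with $\Psi$ gives
\[
\sum_jW_jX_{ab}(\theta_j)=X_{ab}(\theta)+(\beta zZ_{ab},\,0).
\]
By \eqref{eq:expand}, the average of the matrices is $M_\theta(A,\lambda;z)+BZ$, as claimed.
\end{proof}

In both lemmas, the new pair $(A,\lambda)$ does not depend on $\theta$. The term $\beta\Psi$ leaves room for randomness: at $z=0$ one coordinate of $\Phi$ is the convex function $u_1^2/(q(1-q))$, and averaging tends to increase it.

\subsection{Construction of the Weights}\label{sec:weights}

Measure distances between real parameters by the Euclidean norm in the coordinates $(q+u_2,u_1,u_2)$. Define the compact set
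\[
\cK=\big\{\theta\in\R^3:\ |q+u_2-\tfrac12|+2|u|\le\tfrac18\big\},\qquad |u|=\sqrt{u_1^2+u_2^2}.
\]
For real $x$, the map $\sh_x$ fixes $q+u_2$ and rotates $u$. It is therefore an isometry that preserves $\cK$. On $\cK$ we have $|q-\frac12|\le\frac18-|u|$. It follows that
\begin{equation}\label{eq:range}
\dist(\theta,\cK)\le\tfrac1{48}\quad\Longrightarrow\quad q\in[\tfrac13,\tfrac23]\ \text{ and }\ |u|\le\tfrac1{12}.
\end{equation}
At $z=0$ we have
\[
\Phi_0(\theta):=\Phi(\theta;0)=\Big(1,\ q,\ \frac uq,\ \frac u{1-q},\ u,\ \frac{u_1u}{q(1-q)}\Big),
\]
and $\Psi(\theta;0)$ is the ninth standard basis vector, which we denote by $\mathbf e$.

\begin{lemma}\label{lem:cone}
The set $\Phi_0(\cK)$ spans $\R^{10}$. For every $\bar\theta\in\cK$, the vector $\mathbf e$ lies in the interior of the convex cone
\[
\mathcal C=\mathrm{cone}\,\Phi_0(\cK)+\R\,\Phi_0(\bar\theta)+\{\nabla\Phi_0(\bar\theta)v:\ v\in\R^3\}.
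\]
\end{lemma}

\begin{proof}
For a linear functional $\mathcal L$ on $\R^{10}$, put $N(\theta)=q(1-q)\mathcal L(\Phi_0(\theta))$. In terms of the ten coefficients of $\mathcal L$,
\[
N(q,u)=(l_0+l_1q)\,q(1-q)+\mathbf a(q)\cdot u+u_1(k_1u_1+k_2u_2),
\]
where $\mathbf a(q)=(1-q)\mathbf a'+q\mathbf a''+q(1-q)\mathbf a'''\in\R^2$ and $k_1=\mathcal L(\mathbf e)$. The polynomial $N$ is zero only if $\mathcal L=0$. Since $\cK$ has nonempty interior, $\Phi_0(\cK)$ spans.

Suppose that $\mathbf e$ is not interior to $\mathcal C$. By separation, some $\mathcal L\ne0$ is nonnegative on $\mathcal C$ and has $\mathcal L(\mathbf e)\le0$. Writing $\bar\theta=(\bar q,\bar u)$, we get
\[
N\ge0\text{ on }\cK,\qquad N(\bar\theta)=0,\qquad \nabla N(\bar\theta)=0,\qquad k_1\le0 .
\]
Let $J=(\frac38,\frac58)$. For $q\in J$, the section $\cK_q=\{u:(q,u)\in\cK\}$ contains a disc around $0$. We first show that $l_0=l_1=0$.

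\emph{Case 1: $\bar q\notin J$.} Then $\bar u=0$. The function $q\mapsto N(q,0)$ has a double zero at $\bar q$, and so does $l_0+l_1q$. Hence $l_0=l_1=0$.

\emph{Case 2: $\bar q\in J$.} The quadratic $u\mapsto N(\bar q,u)$ vanishes at $\bar u$ together with its gradient. Hence
\begin{equation}\label{eq:quad}
D_1(k_1D_1+k_2D_2)\ge0\qquad\text{whenever }\bar u+(D_1,D_2)\in\cK_{\bar q}.
\end{equation}
If $\bar u_1\ne0$, then $(0,\bar u_2)$ is interior to $\cK_{\bar q}$, so \eqref{eq:quad} applies to $(-\bar u_1,t)$ for all small $t$ of either sign. If $\bar u_1=0$, the disc around $0$ shows that \eqref{eq:quad} applies to $(\pm t,t')$ for some nonzero $t,t'$. In either situation we obtain first $k_1\ge0$, hence $k_1=0$, and then $k_2=0$. Now $\nabla_uN(\bar\theta)=0$ gives $\mathbf a(\bar q)=0$, and $N(\bar\theta)=0$ gives $l_0+l_1\bar q=0$. Since $N(q,0)\ge0$ on both sides of $\bar q$, we conclude that $l_0=l_1=0$.

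In both cases, $\mathbf a(q)\cdot u+u_1(k_1u_1+k_2u_2)\ge0$ for every $q\in J$ and all small $u$. The linear part must vanish, so $\mathbf a\equiv0$. The quadratic part is then nonnegative, and with $k_1\le0$ this forces $k_1=k_2=0$. Thus $N\equiv0$ and $\mathcal L=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:weights}
There are absolute constants $\eta\in(0,\frac1{48}]$ and $c_0,C_0,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $\rho=c_0\sqrt\beta/20$, and let $\theta$ be real with $\dist(\theta,\cK)\le\eta$. Then there are finitely many real parameters $\theta_j$, constants $w_j>0$, and functions $W_j(x,z)$ such that, on the bidisc $|x|,|z|\le\rho$:
\begin{enumerate}
\item[(a)] $\sum_jW_j(x,z)\Phi(\theta_j;z)=\Phi(\sh_x\theta;z)+\beta\Psi(\sh_x\theta;z)$;
\item[(b)] $|W_j(x,z)-w_j|\le w_j/20$;
\item[(c)] $\dist(\theta_j,\cK)\le\dist(\theta,\cK)+C_0\beta$.
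\end{enumerate}
Each $W_j$ is holomorphic in a neighborhood of the bidisc and has real Taylor coefficients.
\end{lemma}

\begin{proof}
Fix $\bar\theta\in\cK$. We first treat all $\theta$ within a small distance $\delta$ of $\bar\theta$. The constants in $O(\cdot)$ depend only on $\bar\theta$.

\emph{The jumps.} Choose $\theta_1,\dots,\theta_{10}\in\cK$ whose images under $\Phi_0$ form a basis. By Lemma~\ref{lem:cone}, the vector $\mathbf e-t\sum_{j\le10}\Phi_0(\theta_j)$ lies in $\mathcal C$ for some $t>0$. After adding finitely many further points of $\cK$, we obtain
\begin{equation}\label{eq:cone}
\mathbf e=\sum_{j\ge1}b_j\Phi_0(\theta_j)+\nabla\Phi_0(\bar\theta)v-b_0\Phi_0(\bar\theta),
\end{equation}
with $b_j>0$ for $j\ge1$, $b_0\in\R$ and $v\in\R^3$.

\emph{The small steps.} Let $\tau=c_0\sqrt\beta$ with $c_0\le1$, and let $|x|,|z|\le\tau/20$. Define two more parameters and their weights by
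\[
\theta_\pm=\sh_{\pm\tau}\theta+\beta v,\qquad W_\pm(x,z)=(1-\beta b_0)\frac{1\pm x/\tau}2,\qquad w_\pm=\frac{1-\beta b_0}2 .
\]
For small $\beta$ they satisfy (b). They satisfy (c) if $C_0$ is at least the norm of $v$.

The function $G(t)=\Phi(\sh_t\theta;z)$ is holomorphic and uniformly bounded on a fixed disc around $0$. Taylor's theorem gives
\begin{align*}
\sum_\pm\frac{1\pm x/\tau}2\,G(\pm\tau)&=G(x)+O(\tau^2),\\
\Phi(\theta_\pm;z)&=G(\pm\tau)+\beta\nabla\Phi_0(\bar\theta)v+O\big(\beta(\delta+\sqrt\beta)\big).
\end{align*}
Also $G(x)=\Phi_0(\bar\theta)+O(\delta+\sqrt\beta)$. Therefore
\[
\sum_\pm W_\pm\Phi(\theta_\pm;z)=\Phi(\sh_x\theta;z)+\beta\big(\nabla\Phi_0(\bar\theta)v-b_0\Phi_0(\bar\theta)\big)+O\big(\beta(c_0^2+\delta+\sqrt\beta)\big).
\]

\emph{The exact correction.} Consider the residual
\[
\mathrm{Res}(x,z)=\Phi(\sh_x\theta;z)+\beta\Psi(\sh_x\theta;z)-\sum_\pm W_\pm\Phi(\theta_\pm;z)-\beta\sum_{j\ge1}b_j\Phi(\theta_j;z).
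\]
We have $\Psi(\sh_x\theta;z)=\mathbf e+O(\sqrt\beta)$ and $\Phi(\theta_j;z)=\Phi_0(\theta_j)+O(\sqrt\beta)$. By \eqref{eq:cone}, the residual is $O(\beta(c_0^2+\delta+\sqrt\beta))$.

For small $\beta$, the matrix with columns $\Phi(\theta_1;z),\dots,\Phi(\theta_{10};z)$ has a bounded holomorphic inverse. Hence
\[
\mathrm{Res}(x,z)=\sum_{j\le10}E_j(x,z)\Phi(\theta_j;z),\qquad E_j=O\big(\beta(c_0^2+\delta+\sqrt\beta)\big).
\]
The functions $E_j$ are holomorphic, and they are real at real arguments. Put $E_j=0$ for $j>10$. For $j\ge1$, set $w_j=\beta b_j$ and $W_j=w_j+E_j$. Then (a) holds exactly, and (c) holds because $\theta_j\in\cK$. Property (b) holds whenever $c_0$, $\delta$ and $\beta$ are below thresholds that depend only on $\bar\theta$.

\emph{Uniformity.} Finitely many of the open balls of radius $\delta(\bar\theta)$ around the points $\bar\theta$ cover $\cK$. They also cover its closed $\eta$-neighborhood for some $\eta\in(0,\frac1{48}]$. Take the smallest thresholds for $c_0$ and $\beta$, and the largest $C_0$, among these balls.
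\end{proof}

\subsection{Construction of the Environment}\label{sec:tree}

We will apply the weights as differential operators to the following density.

\begin{lemma}\label{lem:density}
There are a constant $K\ge4$ and an even, smooth probability density $\varphi>0$ on $\R$, with finite variance $V$, such that:
\begin{enumerate}
\item[(a)] $\widehat\varphi(s):=\int e^{\ii st}\varphi(t)\,dt$ vanishes for $|s|\ge4$;
\item[(b)] $|\varphi^{(j)}(t)|\le K^j\varphi(t)$ for all $j\ge0$ and $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(t)$ be proportional to $\int_{-1}^1\big(\frac{\sin(t-s)}{t-s}\big)^4ds$. The Fourier transform of $\sin t/t$ is supported on $[-1,1]$, which gives (a). The function $\varphi$ is entire, and for some constants $c,C>0$,
\[
\varphi(t)\ge c(1+|t|)^{-4}\quad(t\in\R),\qquad |\varphi(\zeta)|\le Ce^{4|\mathrm{Im}\,\zeta|}(1+|\zeta|)^{-4}\quad(\zeta\in\C).
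\]
The second bound shows that the variance is finite. For $j\ge1$, Cauchy's estimate on the circle $|\zeta-t|=j$ gives
\[
|\varphi^{(j)}(t)|\le j!\,j^{-j}\,Ce^{4j}(1+j)^4(1+|t|)^{-4}.
\]
This is at most $K^j\varphi(t)$ for a large enough $K$.
\end{proof}

\paragraph{Constants.}
Let $n=\lceil\log_2T\rceil$. We build $2^n$ rounds and keep the first $T$, which preserves both invariance and the gap. Set
\[
\beta=\frac{\beta_1}n,\qquad \rho=\frac{c_0\sqrt\beta}{20},\qquad \sigma=\frac1{\sqrt{nV}},\qquad \kappa=\frac{\sigma\rho}{2K}.
\]
Here $\beta_1\le\min\{\beta_0,\eta/C_0\}$ is a positive absolute constant, small enough that $\kappa\le1$. Thus $\kappa=c_1/n$ for an absolute constant $c_1>0$. Let $\varphi_\sigma(t)=\varphi(t/\sigma)/\sigma$. For each admissible $\theta$, fix one choice of $(\theta_j,w_j,W_j)$ from Lemma~\ref{lem:weights}.

\paragraph{The branching rule.}
For each pair $j,j'$, expand $W_j(0,x)W_{j'}(x,z)=\sum_{s,t\ge0}c_{st}x^sz^t$ and define
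\[
p_{jj'}(\xi,\xi')=\sum_{s,t\ge0}c_{st}\,(-\kappa)^{s+t}\varphi_\sigma^{(s)}(\xi)\,\varphi_\sigma^{(t)}(\xi').
\]

\begin{lemma}\label{lem:branch}
The functions $p_{jj'}$ form a probability density for $(j,j',\xi,\xi')$. For integers $\nu,\nu'$, with $x=\ii\kappa\nu$ and $z=\ii\kappa\nu'$,
\begin{equation}\label{eq:fourier}
\iint e^{\ii\nu\xi+\ii\nu'\xi'}p_{jj'}(\xi,\xi')\,d\xi\,d\xi'=\widehat\varphi(\sigma\nu)\,\widehat\varphi(\sigma\nu')\,W_j(0,x)\,W_{j'}(x,z).
\end{equation}
The right side is read as $0$ if $\widehat\varphi(\sigma\nu)\widehat\varphi(\sigma\nu')=0$. In all other cases $|x|,|z|\le\rho$.
\end{lemma}

\begin{proof}
Let $w=w_jw_{j'}$. By Lemma~\ref{lem:weights}(b), the function $W_j(0,x)W_{j'}(x,z)-w$ has modulus at most $w/8$ on the bidisc. Its $(s,t)$ Taylor coefficient is therefore at most $\rho^{-s-t}w/8$ in absolute value. By Lemma~\ref{lem:density}(b), $\kappa^s|\varphi_\sigma^{(s)}|\le(\rho/2)^s\varphi_\sigma$. Hence the series converges absolutely, its sum is real, and
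\[
\Big|\frac{p_{jj'}(\xi,\xi')}{\varphi_\sigma(\xi)\varphi_\sigma(\xi')}-w\Big|\le\frac w8\sum_{s,t\ge0}2^{-s-t}=\frac w2 .
\]
So $p_{jj'}>0$, and we may integrate term by term. Integration by parts gives
\[
\int e^{\ii\nu\xi}(-\kappa)^s\varphi_\sigma^{(s)}(\xi)\,d\xi=x^s\widehat\varphi(\sigma\nu).
\]
If $\widehat\varphi(\sigma\nu)\neq0$, then $|x|\le4\kappa/\sigma\le\rho$, and similarly for $z$. This proves \eqref{eq:fourier}. The first coordinate of Lemma~\ref{lem:weights}(a) says that $\sum_jW_j=1$. Taking $\nu=\nu'=0$ therefore shows that the total probability is $1$.
\end{proof}

\paragraph{The tree.}
Each node of the complete binary tree of depth $n$ receives a label $(m,\theta)$. The root has $m=0$ and $\theta=(\frac12,\frac1{16},0)\in\cK$. A node with label $(m,\theta)$ draws $(j,j',\xi,\xi')$ from the density for $\theta$, using fresh randomness. Its left child receives $(m+\xi,\theta_j)$, and its right child receives $(m+\xi',\theta_{j'})$. By Lemma~\ref{lem:weights}(c), every node of height $h$ satisfies
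\begin{equation}\label{eq:depth}
\dist(\theta,\cK)\le(n-h)C_0\beta\le\eta .
\end{equation}
So the rule is well defined at every node.

\paragraph{The leaves.}
Leaf $t$, counted from the left, produces round $t$. Given its label $(m,\theta)$, draw $e_t$, $Y_t(1)$ and $Y_t(2)$ independently, with
\[
\Pr(e_t=b)=3f_b(0)-1,\qquad \E Y_t(a)=\frac12\,\mathrm{Im}\Big(e^{\ii m}\frac{f_a(\ii\kappa)}{f_a(0)}\Big).
\]
By \eqref{eq:range}, the first formula defines a distribution. The second does too, because
\[
|f_a(\ii\kappa)/f_a(0)|\le1+3|u|(e^\kappa-1)\le2 .
\]

\subsection{Invariance and the Gap}\label{sec:finish}

We compare the observations with a \emph{base process} that has no tracks. On a tree of height $h$ whose root has level $m$, each edge adds an independent $\varphi_\sigma$ increment to the level. A leaf at level $m'$ emits a sign with mean $\frac12\sin m'$. The probability of a sign sequence $y$ is a trigonometric polynomial $\sum_\nu\widehat P_{h,\nu}(y)e^{\ii\nu m}$, whose coefficients are determined by
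\begin{align}
\sum_\nu\widehat P_{0,\nu}(y)e^{\ii\nu m}&=\tfrac12+\tfrac y4\sin m,\label{eq:base0}\\
\widehat P_{h+1,\mu}(yy')&=\sum_{\nu+\nu'=\mu}\widehat\varphi(\sigma\nu)\,\widehat\varphi(\sigma\nu')\,\widehat P_{h,\nu}(y)\,\widehat P_{h,\nu'}(y').\label{eq:base1}
\end{align}

Now consider a node of height $h$ in our environment, with label $(m,\theta)$. Let $\omega=(\alpha,y)$ consist of a pattern and a sign sequence, both of length $2^h$. Define $Q_h(\omega;m,\theta)_{ab}$ as the probability that a walk which enters the subtree on track $a$ and uses pattern $\alpha$ observes $y$ and leaves on track $b$.

\begin{lemma}\label{lem:induction}
For every $h\le n$ and $\omega=(\alpha,y)$ there are pairs $(A_\nu,\lambda_\nu)$, only finitely many of them nonzero, such that
\[
Q_h(\omega;m,\theta)=\sum_{\nu\in\mathbb Z}e^{\ii\nu m}M_\theta(A_\nu,\lambda_\nu;\ii\kappa\nu)
\]
for all $m\in\R$ and all real $\theta$ satisfying \eqref{eq:depth}. The pairs do not depend on $(m,\theta)$. Moreover:
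\begin{enumerate}
\item[(a)] the mass of $(A_\nu,\lambda_\nu)$ is $\widehat P_{h,\nu}(y)$;
\item[(b)] if $\alpha$ contains no $\dev$, then every $\lambda_\nu$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=0$, and abbreviate $\widehat P_\nu=\widehat P_{0,\nu}(y)$. Since $f_b(-\ii\kappa)$ is the complex conjugate of $f_b(\ii\kappa)$, equation \eqref{eq:base0} gives
\[
\Pr(Y_t(b)=y)=\sum_{\nu=-1}^1\widehat P_\nu\,e^{\ii\nu m}\frac{f_b(\ii\kappa\nu)}{f_b(0)} .
\]
A $\fol$ step moves from $a$ to $b$ with probability $\delta_{ab}$, which gives $(A_\nu,\lambda_\nu)=(\widehat P_\nu,0)$. A $\dev$ step does so with probability
\[
\tfrac12(1-\delta_{ab})+\tfrac12\big(3f_b(0)-1\big)=-\tfrac12\delta_{ab}+\tfrac32f_b(0),
\]
which gives $(A_\nu,\lambda_\nu)=(-\frac12\widehat P_\nu,\ \frac32\widehat P_\nu\,\ev_0)$. Both pairs have mass $\widehat P_\nu$.

For the inductive step, let $\omega$ and $\omega'$ be the two halves of the word, with pairs $(A_\nu,\lambda_\nu)$ and $(A'_{\nu'},\lambda'_{\nu'})$. The two subtrees are independent given their labels. Summing over the track at the midpoint, we get
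\[
Q_{h+1}(\omega\omega';m,\theta)=\E\big[Q_h(\omega;m+\xi,\theta_j)\,Q_h(\omega';m+\xi',\theta_{j'})\big].
\]
Insert the induction hypothesis and apply \eqref{eq:fourier}. With $x=\ii\kappa\nu$ and $z=\ii\kappa\nu'$, the result is
\[
\sum_{\nu,\nu'}e^{\ii(\nu+\nu')m}\,\widehat\varphi(\sigma\nu)\widehat\varphi(\sigma\nu')\Big[\sum_jW_j(0,x)M_{\theta_j}(A_\nu,\lambda_\nu;x)\Big]\Big[\sum_{j'}W_{j'}(x,z)M_{\theta_{j'}}(A'_{\nu'},\lambda'_{\nu'};z)\Big].
\]
Only terms with $|x|,|z|\le\rho$ contribute.

Apply Lemma~\ref{lem:weights}(a) at the point $(0,x)$, followed by Lemma~\ref{lem:average}. This turns the first bracket into a matrix $M_\theta(\cdot,\cdot\,;x)$. The same two lemmas at the point $(x,z)$ turn the second bracket into a matrix $M_{\sh_x\theta}(\cdot,\cdot\,;z)$. Neither step changes the mass. By Lemma~\ref{lem:product}, the product of the brackets is a matrix $M_\theta(\cdot,\cdot\,;\ii\kappa(\nu+\nu'))$, whose pair has mass $\widehat P_{h,\nu}(y)\widehat P_{h,\nu'}(y')$ and does not depend on $(m,\theta)$.

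Collecting the terms with equal $\nu+\nu'$ gives the required form, and \eqref{eq:base1} gives (a). If $\lambda_\nu=\lambda'_{\nu'}=0$, then Lemmas~\ref{lem:product} and~\ref{lem:average} both return the zero functional, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:environment}]
At the root, $m=0$ and $f_1(0)=f_2(0)=\frac12$, which is the law of the initial track. By \eqref{eq:mass} and Lemma~\ref{lem:induction}(a),
\[
P_\alpha(y)=\sum_{a,b}f_a(0)\,Q_n\big((\alpha,y);0,\theta\big)_{ab}=\sum_\nu\widehat P_{n,\nu}(y).
\]
This is the law $P$ of the base process started at level $0$, whatever $\alpha$ is. So the environment is switch-invariant.

In the base process started at level $m$, every sign has mean $\frac12\widehat\varphi(\sigma)^n\sin m$. In particular $\E_Py_t=0$. The $\nu$-th Fourier coefficient of this mean is $\sum_yy_t\widehat P_{n,\nu}(y)$. By Lemma~\ref{lem:induction}(a) and (b), track $1$ shows the sequence $y$ with probability $\sum_\nu\widehat P_{n,\nu}(y)f_1(\ii\kappa\nu)/f_1(0)$. At the root, $f_1(\zeta)=\frac12+\frac1{16}\sin\zeta$. Therefore
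\[
\E Y_t(1)=\frac{\widehat\varphi(\sigma)^n}2\cdot\frac{f_1(\ii\kappa)-f_1(-\ii\kappa)}{2\ii f_1(0)}=\frac{\widehat\varphi(\sigma)^n\sinh\kappa}{16}.
\]
Finally, $\widehat\varphi(\sigma)\ge1-\sigma^2V/2=1-\frac1{2n}$, so $\widehat\varphi(\sigma)^n\ge\frac12$. The gap is at least $\kappa/32=c_1/(32n)$, which is $\Omega(1/\log T)$.
\end{proof}

\section{Upper Bound for Stateful Policies}\label{app:upper}

\subsection{Setup}

Fix one policy $\pi$. By adding unused states, we may assume that it has exactly $S$ states. A \emph{routine} of length $L$ is a randomized strategy for $L$ consecutive rounds that uses only the feedback from those rounds. It is \emph{$\varepsilon$-good} if the following holds for all $L$ reward functions and every state $s$: its expected average reward is at least the average reward of $\pi$ started in $s$, minus $\varepsilon$. Every routine of length $1$ is $1$-good.

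\subsection{Algorithm}

Take an $\varepsilon$-good routine of length $L$, with $\varepsilon\le1$, and call $L$ consecutive rounds a \emph{unit}. For an integer $U$ to be chosen below, put
\[
H=\sum_{u=1}^U\frac1u,\qquad \Delta=\frac{\varepsilon H}{4S}.
\]
The new routine lasts $4U$ units and proceeds as follows.

\begin{enumerate}
\item With probability $\frac12$, schedule no trials. Otherwise draw $\ell\in[U]$ with
\[
\Pr(\ell=j)=\frac1{(j+1)H}\quad(j<U),\qquad \Pr(\ell=U)=\frac1H,
\]
and then draw a uniform residue modulo $2\ell$. Schedule a trial after each unit $i\in\{U+1,\dots,3U\}$ that has this residue.

\item In the trial after unit $i$, guess a uniform state and run $\pi$ from it. Let $x_{i,u}$ be the resulting average reward in unit $i+u$, and let $X_j$ be the average reward of the old routine in unit $j$. After $v$ units of the trial, compute
\[
Z_{i,v}=\sum_{u=1}^v\frac{x_{i,u}-X_{i+1-u}}u .
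\]
End the trial as soon as $Z_{i,v}<-\Delta$ or $v=\ell$.

\item In every unit not used by a trial, run the old routine with fresh randomness.
\end{enumerate}

Trials start $2\ell$ units apart and last at most $\ell$ units. The $\ell$ units before a trial are therefore played by the old routine, and $Z_{i,v}$ is observable. For $U<i\le3U$ and $u\le U$,
\begin{equation}\label{eq:schedule}
\Pr(\text{a trial follows unit }i\text{ and }\ell\ge u)=\frac1{4H}\Big(\sum_{j=u}^{U-1}\frac1{j(j+1)}+\frac1U\Big)=\frac1{4Hu}.
\end{equation}

\subsection{Supporting Technical Results}

We use two published results. The first is the $\ell^2$ bound for the maximal discrete Hilbert transform, which is the unweighted case of the discrete inequalities in \citet{hmw}. It says that there is an absolute constant $C_{\mathrm H}$ such that every $F\in\ell^2(\mathbb Z)$ satisfies
\begin{equation}\label{eq:hilbert}
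\sum_{i\in\mathbb Z}\ \sup_{v\ge1}\Big|\sum_{u=1}^v\frac{F_{i+u}-F_{i-u}}u\Big|^2\le C_{\mathrm H}^2\sum_{i\in\mathbb Z}F_i^2 .
\end{equation}
The second is that Exp3, with $k$ arms, $M$ rounds and fixed rewards in $[0,1]$, has expected regret at most $2.63\sqrt{Mk\log k}$ \citep[Corollary~3.2]{exp3}.

\begin{lemma}\label{lem:contract}
There is an absolute constant $C_1$ such that, for a suitable $U$ with $4U\le\exp(C_1S/\varepsilon)$, the new routine is $(1-\frac1{16S})\varepsilon$-good.
\end{lemma}

\begin{proof}
Fix the reward functions and the starting state of $\pi$. Let $R_j$ be the average reward of this reference run in unit $j$. Write $\mathrm{avg}_i$ for the average over $i=U+1,\dots,3U$.

Because the rewards are fixed, we may sample in advance the outcome $X_j$ of the old routine in every unit, and a guess for every $i$. These variables are independent of each other and of the schedule. Put
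\[
\mu_j=\E X_j,\qquad g_j=\mu_j-R_j+\varepsilon,\qquad \bar g=\frac1{4U}\sum_{j=1}^{4U}g_j .
\]
The old routine is $\varepsilon$-good, so $g_j\ge0$.

\emph{Expected reward.} The sampled variables define $x_{i,u}$ and $Z_{i,v}$ for all $u,v\le U$. Let $v_i$ be the first $v$ with $Z_{i,v}<-\Delta$, or $U$ if there is none. Define
\[
G_i=\sum_{u=1}^{v_i}\frac{x_{i,u}-\mu_{i+u}}u .
\]
A trial after unit $i$ replaces $X_{i+u}$ by $x_{i,u}$ for $u\le\min\{\ell,v_i\}$. The index $v_i$ is independent of $X_{i+u}$ for $u\ge1$. By \eqref{eq:schedule}, the expected sum of the $4U$ unit averages is $\sum_j\mu_j+\frac1{4H}\sum_i\E G_i$. The average regret of the new routine is therefore
\begin{equation}\label{eq:newregret}
\varepsilon-\bar g-\frac{\mathrm{avg}_i\,\E G_i}{8H}.
\end{equation}

\emph{Noise in the score.} Let
\[
N_i=\max_{v\le U}\Big|\sum_{u=1}^v\frac{\mu_{i+u}-X_{i+1-u}}u\Big| .
\]
Split each numerator as
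\[
(\mu_{i+u}-\mu_{i-u})+(\mu_{i-u}-\mu_{i+1-u})+(\mu_{i+1-u}-X_{i+1-u}).
\]
Apply \eqref{eq:hilbert} to $(\mu_j)$ extended by zero. By the Cauchy--Schwarz inequality, the first part contributes at most $\sqrt2\,C_{\mathrm H}$ on average over $i$. The second part contributes at most $1$ by summation by parts, since its unweighted partial sums lie in $[-1,1]$. The third part has independent centered terms, so by Doob's inequality it contributes at most $2(\sum_u\frac1{4u^2})^{1/2}<2$ in expectation. Thus
\[
\mathrm{avg}_i\,\E N_i\le C_2:=\sqrt2\,C_{\mathrm H}+3 .
\]

\emph{Gain of a trial.} One step changes the score by at most $1$, so $Z_{i,v_i}\ge-\Delta-1$. Hence we always have $G_i\ge-\Delta-1-N_i$.

Put $\Gamma_i=\sum_{u\le U}g_{i+u}/u$. Suppose that the guess is the state of the reference run and that $\Gamma_i+N_i\le\Delta$. Then $x_{i,u}-\mu_{i+u}=\varepsilon-g_{i+u}$, so $Z_{i,v}\ge-\Gamma_i-N_i\ge-\Delta$ for every $v$. It follows that $v_i=U$ and $G_i=\varepsilon H-\Gamma_i\ge\varepsilon H-\Delta$.

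The guess is correct with probability $1/S$, independently of $N_i$. Using Markov's inequality and $\varepsilon H/S=4\Delta$, we get
\[
\E G_i\ge-\Delta-1-\E N_i+4\Delta\Big(1-\frac{\Gamma_i+\E N_i}\Delta\Big)=3\Delta-1-5\,\E N_i-4\Gamma_i .
\]
Since $g_j\ge0$, we have $\mathrm{avg}_i\,\Gamma_i\le2H\bar g$.

Choose $U=\lceil\exp(4(1+5C_2)S/\varepsilon)\rceil$. As $H\ge\log U$, this ensures $\Delta\ge1+5C_2$. Then $\mathrm{avg}_i\,\E G_i\ge2\Delta-8H\bar g$, and \eqref{eq:newregret} is at most
\[
\varepsilon-\frac{\Delta}{4H}=\Big(1-\frac1{16S}\Big)\varepsilon .
\]
Since $S/\varepsilon\ge1$, we also have $4U\le\exp(C_1S/\varepsilon)$ for an absolute constant $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Start from a routine of length $1$ and apply Lemma~\ref{lem:contract} repeatedly. After $j$ steps we have an $\varepsilon_j$-good routine of length $L_j$, where
\[
\varepsilon_j=\Big(1-\frac1{16S}\Big)^j,\qquad \log L_j\le\sum_{i<j}\frac{C_1S}{\varepsilon_i}\le\frac{16C_1S^2}{\varepsilon_j}.
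\]
The length $L_j$ does not depend on the policy. Let $\varepsilon_\star=32C_1S^2/\log T$. If $\varepsilon_\star>1$, the bound is trivial with $C=64C_1$. Otherwise take the last $j$ with $\varepsilon_j\ge\varepsilon_\star$. Then $\varepsilon_j\le2\varepsilon_\star$ and $L:=L_j\le\sqrt T$.

Divide the horizon into $M=\lfloor T/L\rfloor$ blocks, and play arbitrarily in the remaining rounds. In each block, let Exp3 choose among the routines of the $k$ policies, and give it the average reward of the block as feedback. The outcome of every routine in every block can be sampled in advance, so the guarantee of Exp3 applies. In each block, the routine of the best policy is within $\varepsilon_j$ per round of that policy in expectation, whatever state the policy is in. The regret is thus at most
\[
\varepsilon_jT+L+2.63\,L\sqrt{Mk\log k}\ \le\ \frac{64C_1S^2T}{\log T}+4T^{3/4}\sqrt{k\log k}.
\]
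For $k\le T^{1/3}$ the last term is $O(T/\log T)$. Together with Theorem~\ref{thm:lower}, this gives the rate $\Theta(T/\log T)$. \qed

\end{document}
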